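# Extremes Under Unknown Selection: Score Inequalities and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators for Hüsler–Reiss models presuppose that one knows which rule declared the observed events extreme. This paper asks what can be learned when the rule is unknown and merely monotone. We show that the score-matching equations then become inequalities whose slacks sum to one, whatever the dimension. This leads to sharp minimax rates: from $n$ events in $d$ dimensions, the $m$th worst row of a precision matrix with $s$-sparse rows is estimable at rate $\sqrt{s\log d/n}+1/\sqrt{m(m+\log n)}$. Thus, an unknown rule spoils only a few rows, and in high dimensions it does not change the rate in Frobenius norm. We also determine how many events are needed for graph recovery, prove a cube-root bound for all rows when the rule is an unknown norm, and attain the optimal worst-row rate by convex programming.

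## 1 Introduction

The model of Hüsler and Reiss (1989) is the standard model for high-dimensional extremes. Its precision matrix $\Theta$ encodes an extremal graph (Engelke and Hitz, 2020; Hentschel et al., 2025). Lederer and Oesting (2023) estimate $\Theta$ by score matching from exceedances $\{\|x\|>1\}$. Their norm is arbitrary but known, because the weights in the objective function have to cancel the boundary terms.

Catalogs of storms or floods, however, contain the events that caused enough damage, and the analyst rarely knows the damage function. Often, one can only say that a larger event is no less likely to be recorded. This raises the question of this paper: *what does it cost not to know why the events were called extreme?*

Existing approaches do not answer it. (i) Likelihood and score methods need the exceedance region (de Fondeville and Davison, 2018; Lederer and Oesting, 2023). (ii) Methods based on empirical variograms need complete marginal tails (Engelke et al., 2021). (iii) Guarantees for Gaussians under unknown truncation need a truncation set of substantial mass and low complexity, as well as sample sizes at least polynomial in $d$ (Kontonis et al., 2019; Lee et al., 2024; Vári-Kakas and Wiedmer, 2026).

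Our approach keeps the boundary terms. Monotonicity makes each of the $d$ terms nonnegative, and the homogeneity of extremes makes them sum to one. Hence, the sites share a single unit of selection bias. For graphs of degree at most $s$, with $n\ge(s\log d)^2$ and large $d\ge s^2$, we obtain the minimax rates

$$
\underbrace{\sqrt{\frac{s\log d}{n}}+\frac1{\sqrt{m(m+\log n)}}}_{m\text{th largest row error, }m\le d/8}
\qquad\text{and}\qquad
\underbrace{\frac{ds\log d}{n}+\frac1{\log n}}_{\text{squared Frobenius error}}.
$$

The first terms are unavoidable even if the rule is known. The second terms are the price of not knowing it, and they are free of $d$ and $s$. Beyond sparsity, we only bound the largest eigenvalue of $\Theta$. In particular, we need no restricted eigenvalues, incoherence, or bounds on the variogram.

**Outline.** Section 2 presents the model and two estimators. Section 3 gives upper and lower bounds. Section 4 gives a convex algorithm, and Section 5 discusses limitations. The supplementary material contains technical results and all proofs.

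**Further related literature.** Score matching and Stein's method on truncated domains use the boundary or samples from it (Liu et al., 2022; Yu et al., 2022; Fischer et al., 2023; Williams and Liu, 2023). Closest to our method are Vári-Kakas and Wiedmer (2026), who cancel an unknown boundary with an unknown low-degree polynomial. Without any restriction on the truncation, estimation is impossible (Daskalakis et al., 2018). Thannheimer and Oesting (2026) treat known risk functionals of partly unobserved processes. Our proofs borrow three ideas: estimation from moment inequalities (Andrews and Shi, 2013), identification at infinity (Heckman, 1990), and small-ball bounds in place of eigenvalue assumptions (Mendelson, 2015).

**Notation.** Let $\mathbb H=\{v\in\mathbb R^d:\mathbf 1^\top v=0\}$, and let $\mathcal Q$ be the set of probability vectors. The mean of the coordinates of $y$ is $\bar y$, and $y-\bar y\mathbf 1\in\mathbb H$ is the *profile* of $y$. The $j$th row of a matrix $A$ is $A_j$, and $[A]_m$ is the $m$th largest of the norms $\|A_j\|_2$. We write $Pf$ for expectations and $P_nf$ for sample means. Unless stated otherwise, $c,C>0$ depend only on the constant $K$ below and may change from line to line. We set
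$$\eta=\sqrt{s\log d/n},\qquad L=\log(1/\eta^2).$$

## 2 Method

### 2.1 The Hüsler–Reiss Model Under Selection

We use the parametrization of Lederer and Oesting (2023) on the scale $y=\log x$:
$$g(y)=\exp\bigl(\mu^\top y-\tfrac12y^\top\Theta y\bigr),\qquad \mathbf 1^\top\mu=-1,$$
where $\Theta$ is symmetric and positive semi-definite with kernel $\mathbb R\mathbf 1$, and $d\ge2$. The free vector $\mu$ accommodates unknown marginal scales (Ho and Dombry, 2019). Let $\mathcal W_s$ be the set of such matrices with at most $s$ nonzero off-diagonal entries per row. Let $\mathcal W_{s,K}$ be the subset with largest eigenvalue at most $K$.

A *selection rule* is a measurable function $\rho:\mathbb R^d\to[0,\infty)$ that is nondecreasing in each coordinate and satisfies $0<\int\rho g<\infty$. The data $Y_1,\dots,Y_n$ are independent copies of a vector $Y$ with density proportional to $\rho g$. All of $\mu$, $\Theta$, and $\rho$ are unknown. Three cases, of increasing generality, are:

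- $\rho(y)=1\{\|e^y\|>1\}$ for a *monotone norm*, that is, a norm that is nondecreasing on $[0,\infty)^d$;
- $\rho(y)=1\{r(e^y)>1\}$ for a positive, nondecreasing, one-homogeneous *risk functional* $r$, which gives the $r$-Pareto laws of Dombry and Ribatet (2015);
- a recording probability $\rho(y)\in[0,1]$.

Unbounded rules are only a convenience: their laws are total-variation limits of the laws for $\min\{1,\epsilon\rho\}$ as $\epsilon\to0$.

### 2.2 Score Inequalities

Let $\xi=\Theta Y-\mu$, and define for a test function $f$
$$b(f)=\mathbb E\bigl[f(Y)\,\xi-\nabla f(Y)\bigr]\in\mathbb R^d.$$
Score matching rests on test functions with $b_j(f)=0$, and finding those requires knowledge of $\rho$. The following relations do not.

**Theorem 1 (Score inequalities).** *For every selection rule and every bounded $f\ge0$ with a bounded partial derivative $\partial_jf$, it holds that $b_j(f)\ge0$. If all partial derivatives are bounded and continuous, then*
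$$\sum_{j=1}^d b_j(f)=\mathbb E\bigl[f(Y)-\mathbf 1^\top\nabla f(Y)\bigr].$$
*In particular, $b(f)\in(Pf)\,\mathcal Q$ if such an $f$ depends only on the profile.*

We call $p=b(1)\in\mathcal Q$ the vector of *shares*. For the sup-norm, $p_j$ is the probability that site $j$ carries the maximum. Applying the theorem to $f$ and $1-f$ gives
$$0\le b_j(f)\le p_j\qquad\text{whenever }0\le f\le1. \tag{1}$$
Thus, the $j$th score equation is violated by at most the share of site $j$.

### 2.3 Estimators

Let $\phi(x)=3x^2-2x^3$ on $[0,1]$, with $\phi=0$ to the left and $\phi=1$ to the right. Let $\mathcal F_k$ consist of the constants $0$ and $1$ and of the functions $\phi(v^\top y-a)$, where $a\in\mathbb R$ and $v\in\mathbb H$ is a unit vector with at most $k$ nonzero entries. This class is closed under $f\mapsto1-f$. The empirical version of $b$ at a candidate parameter is
$$\widehat b(f;\mu',\Theta')=P_n\bigl[f(Y)(\Theta'Y-\mu')-\nabla f(Y)\bigr].$$

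**Definition 1 (Inequality estimator).** *The pair $(\widehat\mu,\widehat\Theta)$ minimizes, up to an error $n^{-1/2}$,*
$$\mathcal O(\mu',\Theta')=\sup_{k\ge1}\ \sup_{f\in\mathcal F_k}\ \min_{q\in\mathcal Q}\ k^{-1/2}\bigl\|\widehat b(f;\mu',\Theta')-(P_nf)\,q\bigr\|_\infty$$
*over $\mathbf 1^\top\mu'=-1$ and $\Theta'\in\mathcal W_s$.*

The estimator needs no input other than $s$, and it always returns a valid precision matrix.

For norms, we can do better by also using the sizes of the events. The *row estimator* for site $j$ is the vector $\theta$ that minimizes
$$\sup_{f\in\mathcal F_{3s}}\bigl|P_n[f(Y)(\theta^\top Y-a)-\partial_jf(Y)]\bigr|,$$
again up to $n^{-1/2}$, over $a\in\mathbb R$ and $\theta\in\mathbb H$ with at most $s$ nonzero entries other than the $j$th.

**Definition 2 (Estimator for norms).** *Let $k=\lceil n\eta^{2/3}\rceil$, let $\tau_j$ be the $(k+1)$th largest of $Y_{1j},\dots,Y_{nj}$, and set*
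$$\widehat D_j=\frac1k\sum_{i=1}^n(\phi-\phi')(Y_{ij}-\tau_j).$$
*If $\widehat D_j\le4\sqrt{\log d/k}$, then $\widetilde\Theta_j$ is the row estimator computed from the events with $Y_{ij}>\tau_j+1$. Otherwise, it is the row estimator computed from all events.*

The statistic $\widehat D_j$ tests whether the largest values at site $j$ have an undistorted exponential tail.

## 3 Statistical Theory

**Unknown monotone rules.** Our main upper bound holds for all selection rules.

**Theorem 2 (Upper bounds).** *Let $\Theta\in\mathcal W_{s,K}$ and $n\ge Cs\log d$. For every $\mu$ and $\rho$, with probability at least $1-1/d$,*
$$[\widehat\Theta-\Theta]_m\le C\Bigl(\eta+\frac1{\sqrt{m(m+L)}}\Bigr)\quad\text{for all }m,\qquad \|\widehat\Theta-\Theta\|_F^2\le C\Bigl(d\eta^2+\frac1L\Bigr).$$

All but $1/\eta$ rows are thus estimated at the parametric rate $\eta$. Moreover, the term $1/L$ does not affect the Frobenius rate whenever $n\le ds\log d$. None of the terms can be removed:

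**Theorem 3 (Lower bounds).** *Let $s\ge6$, $d\ge\max\{s^2,C\}$, $n\ge s^2\log d$, and $m\le d/8$. For every estimator $\widehat\Theta$, each of the events*
$$[\widehat\Theta-\Theta]_m\ge c\Bigl(\eta+\frac1{\sqrt{m(m+\log n)}}\Bigr),\qquad \|\widehat\Theta-\Theta\|_F^2\ge c\Bigl(d\eta^2+\frac1{\log n}\Bigr)$$
*has probability at least $1/3$ under some $r$-Pareto law with $\Theta\in\mathcal W_{s,K}$. The terms in $\eta$ arise already for a fixed, known $r$.*

The row bounds match when $n\ge(s\log d)^2$, since then $L\ge(\log n)/2$. The Frobenius bounds match whenever both theorems apply, since $d\eta^2\ge1$ for smaller $n$.

We next consider the graph. We call the edges *$\kappa$-strong* if all nonzero off-diagonal entries of $\Theta$ have modulus at least $\kappa$.

**Corollary 1 (Sparsistency).** *Consider the models with $\Theta\in\mathcal W_{s,K}$, $\kappa$-strong edges for some $\kappa\le1$, and arbitrary $\mu$ and $\rho$.*

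1. *Let $n\ge Cs\log d/\kappa^2$, and keep the edges with $|\widehat\Theta_{jl}|>\kappa/2$. With probability at least $1-1/d$, the number $N$ of sites with a wrong neighborhood satisfies $N(N+L)\le C/\kappa^2$. In particular, $N=0$ if $n\ge e^{C/\kappa^2}s\log d$.*
2. *Let $s\ge5$, $m\le d/8$, and $m(m+\log n)\le c/\kappa^2$. Every graph estimator has $N\ge m$ with probability at least $1/3$ in some model.*
3. *Let $s\ge5$, $d\ge9$, $\kappa\le c$, and $n\le e^{c/\kappa^2}\log d$. Every graph estimator has $N\ge1$ with probability at least $1/3$ in some model.*

Hence, of the order of $s\log d/\kappa^2$ events recover all but $O(1/\kappa)$ neighborhoods, however large the network is. For bounded degrees, recovering the remaining ones takes $e^{\Theta(1/\kappa^2)}\log d$ events.

**Unknown norms.** For the exceedance regions of Lederer and Oesting (2023) with a monotone norm, every row has a polynomial rate.

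**Theorem 4 (Unknown norm).** *Let $\Theta\in\mathcal W_{s,K}$, $n\ge Cs\log d$, and $\rho(y)=1\{\|e^y\|>1\}$ for any monotone norm. With probability at least $1-1/d$,*
$$\max_j\|\widetilde\Theta_j-\Theta_j\|_2\le C\Bigl(\frac{s\log d}{n}\Bigr)^{1/3}.$$

Exact graph recovery then needs only $Cs\log d/\kappa^3$ events. The reason is the triangle inequality: a site with a large share often triggers an exceedance on its own, and those events are free of selection bias.

## 4 A Scalable Algorithm

The above estimators search over supports. We now give a convex alternative for the worst row. Let $\chi(x)=e^x$ as long as $e^x\le(n/\log d)^{1/4}$, and continue $\chi$ by its tangent beyond that point.

**Definition 3 (Tilted score matching).** *Given $t\ge1$ and $B>0$, set*
$$\check\Theta_j\in\operatorname*{arg\,min}_{\theta\in\mathbb H,\ \|\theta\|_1\le B+2}\ \frac1n\sum_{i=1}^n\chi\bigl(t\,\theta^\top(Y_i-P_nY)-t^2\theta_j\bigr).$$

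These are $d$ smooth convex programs. Expanding the objective function at $t=0$ gives the columnwise Gaussian score-matching loss of Liu and Luo (2015). The exponential form resembles interaction screening (Vuffray et al., 2016). Below, $\Gamma_{jl}=(e_j-e_l)^\top\Theta^+(e_j-e_l)$ is the variogram.

**Theorem 5 (Convex estimator).** *Let $\max_j\|\Theta_j\|_1\le B$, $\max_{j,l}\Gamma_{jl}\le G$, and $n\ge\log d$. For every $\mu$ and $\rho$, with constants that depend only on $B$ and $G$,*
$$\mathbb E\max_j\|\check\Theta_j-\Theta_j\|_2\le\frac2t+e^{Ct^2}\Bigl(\frac{\log d}n\Bigr)^{1/8}.$$
*For $n\ge C\log d$ and $t=c\sqrt{\log(n/\log d)}$, this is at most $C/\sqrt{\log(n/\log d)}$.*

The tilt $t$ thus trades selection bias for variance. The models in the proof of Corollary 1(3) satisfy the assumptions with $B=K$ and a constant $G$, so the resulting rate is optimal.

## 5 Discussion

An unknown monotone selection can slow the estimation of a few rows of $\Theta$ to a logarithmic rate, but the total damage does not grow with the dimension.

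Three questions remain open. First, we do not know whether the exponent $1/3$ in Theorem 4 is optimal; the risk functionals in Theorem 3 are not norms. Second, we have no polynomial-time algorithm that attains all bounds of Theorem 2. Third, our guarantees concern the limiting model with tail index one, as does the high-dimensional theory of Lederer and Oesting (2023). It would be useful to extend them to the domain of attraction.

## References

- Andrews, D. and Shi, X. (2013). Inference based on conditional moment inequalities. *Econometrica* 81.
- Cai, T., Liu, W. and Zhou, H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44.
- Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. *FOCS*.
- de Fondeville, R. and Davison, A. (2018). High-dimensional peaks-over-threshold inference. *Biometrika* 105.
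- Dombry, C. and Ribatet, M. (2015). Functional regular variations, Pareto processes and peaks over threshold. *Stat. Interface* 8.
- Engelke, S. and Hitz, A. (2020). Graphical models for extremes. *J. R. Stat. Soc. B* 82.
- Engelke, S., Lalancette, M. and Volgushev, S. (2021). Learning extremal graphical structures in high dimensions. arXiv:2111.00840.
- Fischer, A., Gaunt, R. and Swan, Y. (2023). Stein's method of moments for truncated multivariate distributions. arXiv:2312.09344.
- Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.
- Heckman, J. (1990). Varieties of selection bias. *Amer. Econ. Rev.* 80.
- Hentschel, M., Engelke, S. and Segers, J. (2025). Statistical inference for Hüsler–Reiss graphical models through matrix completions. *J. Amer. Statist. Assoc.* 120.
- Ho, Z. and Dombry, C. (2019). Simple models for multivariate regular variation and the Hüsler–Reiß Pareto distribution. *J. Multivariate Anal.* 173.
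- Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7.
- Kontonis, V., Tzamos, C. and Zampetakis, M. (2019). Efficient truncated statistics with unknown truncation. *FOCS*.
- Lederer, J. and Oesting, M. (2023). Extremes in high dimensions: methods and scalable algorithms. arXiv:2303.04258.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lee, J., Mehrotra, A. and Zampetakis, M. (2024). Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*.
- Liu, S., Kanamori, T. and Williams, D. (2022). Estimating density models with truncation boundaries using score matching. *J. Mach. Learn. Res.* 23.
- Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Multivariate Anal.* 135.
- Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.
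- Thannheimer, M. and Oesting, M. (2026). Bayesian inference for functional extreme events defined via partially unobserved processes. arXiv:2512.24356.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vári-Kakas, A. and Wiedmer, M. (2026). A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.
- Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*.
- Williams, D. and Liu, S. (2023). Approximate Stein classes for truncated density estimation. arXiv:2306.00602.
- Yu, S., Drton, M. and Shojaie, A. (2022). Generalized score matching for general domains. *Inf. Inference* 11.

---

# Supplementary Material

## A Further Technical Results

Throughout, the largest eigenvalue of $\Theta$ is at most $K$. Lemma 1 yields Theorem 1 and Lemma 2. Lemmas 1 and 2 yield Lemma 3, which drives Theorems 2 and 4.

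### A.1 Shifts

Define $R(y)=\int_{\mathbb R}\rho(y+t\mathbf 1)e^{-t}\,dt$. For $r$-Pareto laws, $R(y)=r(e^y)$.

**Lemma 1 (Shifts).** *The profile of $Y$ has a density proportional to $Rg$ on $\mathbb H$, and all its exponential moments are finite. For $t\in\mathbb R$,*
$$\mathbb Ee^{t\xi_j}=e^{t^2\Theta_{jj}/2}\,\mathbb E\frac{R(Y+te_j)}{R(Y)}\le e^{Kt^2/2+|t|}. \tag{2}$$
*If $v\in\mathbb H$ is a unit vector, $a$ is the median of $v^\top Y$, and $t\ge0$, then for both signs*
$$\mathbb P\{\pm(v^\top Y-a)\ge t\}\ge\tfrac14e^{-Kt^2-2t}. \tag{3}$$

Thus, no monotone rule can remove the tails of a contrast.

### A.2 Effective Noise

**Lemma 2 (Noise).** *There is a constant $C_1$, depending only on $K$, such that with probability at least $1-d^{-5}$, for all $k\ge1$ and $f\in\mathcal F_k$,*
$$\|\widehat b(f;\mu,\Theta)-b(f)\|_\infty+|P_nf-Pf|\le C_1\sqrt{k\log d/n}.$$

### A.3 Slopes

Set $\beta_t=\frac18e^{-K(t+1)^2-2(t+1)}$.

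**Lemma 3 (Slopes).** *The following holds on the event of Lemma 2. Let $u(y)=\theta^\top y-a_0$, where $\theta\in\mathbb H$ has at most $k$ nonzero entries, and suppose that $|P_n(fu)|\le\alpha P_nf+\epsilon$ for all $f\in\mathcal F_k$. If $t>0$ and $C_1\sqrt{k\log d/n}\le\beta_t$, then*
$$\|\theta\|_2\le(\alpha+\epsilon/\beta_t)/t.$$

This lemma replaces the restricted-eigenvalue assumption.

## B Proofs

### B.1 Proof of Lemma 1

We have $g(y+t\mathbf 1)=e^{-t}g(y)$ and $R(y+t\mathbf 1)=e^tR(y)$. Since $R$ is nondecreasing,
$$e^{\min_jh_j}R(y)\le R(y+h)\le e^{\max_jh_j}R(y). \tag{4}$$
By Fubini's theorem, the profile has a density $\pi\propto Rg$. Hence, $R$ is positive and finite somewhere and, by (4), everywhere. The exponential moments are finite because $R$ grows at most exponentially and $g$ is Gaussian on $\mathbb H$.

The function $Rg$ is invariant under adding multiples of $\mathbf 1$, so that $\int_{\mathbb H}\pi(z+h)\,dz=1$ for all $h\in\mathbb R^d$. Moreover,
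$$g(y-h)=g(y)\exp\bigl(h^\top(\Theta y-\mu)-\tfrac12h^\top\Theta h\bigr). \tag{5}$$
Taking $h=te_j$, shifting the integration variable, and using (4) gives (2).

By (4) and (5), we find for $h=tv$ that
$$\frac{\pi(z-h)^2}{\pi(z)\,\pi(z-2h)}\le\exp\bigl(h^\top\Theta h+\max_jh_j-\min_jh_j\bigr)\le e^{Kt^2+2t}.$$
With $A=\{z\in\mathbb H:v^\top z\ge a+t\}$, the Cauchy–Schwarz inequality yields
$$\tfrac14=\Bigl(\int_A\pi(z-h)\,dz\Bigr)^2\le e^{Kt^2+2t}\int_A\pi(z)\,dz.$$
Replacing $v$ by $-v$ completes the proof of (3). ∎

### B.2 Proof of Lemma 2

For $f(y)=\phi(v^\top y-a)$, we have
$$f(y)=\int_0^11\{v^\top y>a+x\}\phi'(x)\,dx,\qquad \partial_jf(y)=v_j\int_0^11\{v^\top y>a+x\}\phi''(x)\,dx.$$
It therefore suffices to bound $D=\sup_H|(P_n-P)(W1_H)|$. Here, $W\in\{1,\xi_1,\dots,\xi_d\}$, and $H$ ranges over $\mathbb R^d$ and the halfspaces that depend on a given set of $k\le d$ coordinates.

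For a class of sets of VC dimension $V$, it holds that $\mathbb ED\le C(V\,PW^2/n)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). In our case, $V=k+1$, and $W$ has sub-Gaussian norm at most $C$ by (2).

Replacing $Y_i$ by $Y_i'$ changes $nD$ by at most $|W(Y_i)|+|W(Y_i')|$. The $i$th increment of the Doob martingale of $nD$ is thus bounded in modulus by $|W(Y_i)|+P|W|$, so it is conditionally sub-Gaussian with constant $C$. Consequently,
$$\mathbb P\bigl\{D>C\sqrt{k/n}+C\sqrt{x/n}\bigr\}\le e^{-x}.$$
We take $x=(k+8)\log d$. A union bound over $W$, $k$, and the coordinate sets gives a failure probability of at most $(d+1)d^{-7}\le d^{-5}$. ∎

### B.3 Proof of Lemma 3

Assume that $\theta\ne0$, set $v=\theta/\|\theta\|_2$, and let $a$ be the median of $v^\top y$ under $P$. The functions $f_\pm(y)=\phi(\pm(v^\top y-a)-t)$ belong to $\mathcal F_k$. By (3), $Pf_\pm\ge2\beta_t$, and hence $P_nf_\pm\ge\beta_t$.

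Both weighted means $P_n(f_\pm u)/P_nf_\pm$ therefore have modulus at most $\alpha+\epsilon/\beta_t$. They differ by at least $2t\|\theta\|_2$, because $v^\top y\ge a+t$ on the support of $f_+$ and $v^\top y\le a-t$ on the support of $f_-$. ∎

### B.4 Proof of Theorem 1

For $t\ge0$, Equation (5) and the monotonicity of $\rho$ give
$$\mathbb E\bigl[f(Y+te_j)e^{-t\xi_j-t^2\Theta_{jj}/2}\bigr]=\frac{\int f(y)g(y)\rho(y-te_j)\,dy}{\int\rho g}\le\mathbb Ef(Y),$$
with equality at $t=0$. By (2) and dominated convergence, the right derivative of the left-hand side at $0$ is $-b_j(f)$. Hence, $b_j(f)\ge0$.

The formula for the sum follows from $\mathbf 1^\top\xi=1$. Finally, $\mathbf 1^\top\nabla f=0$ for functions of the profile. ∎

### B.5 Proof of Theorem 2

We work on the event of Lemma 2. By Theorem 1, $\mathcal O(\mu,\Theta)\le C\sqrt{\log d/n}$, and so the same type of bound holds for $\mathcal O(\widehat\mu,\widehat\Theta)$. Let $\Delta=\widehat\Theta-\Theta$ and $u(y)=\Delta y-(\widehat\mu-\mu)$. Each row of $\Delta$ lies in $\mathbb H$ and has at most $3s$ nonzero entries, and
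$$P_n(fu)=\widehat b(f;\widehat\mu,\widehat\Theta)-\widehat b(f;\mu,\Theta). \tag{6}$$

*Step 1: Most rows.* For either of the two parameter values, the bound on $\mathcal O$ with $f=1$ provides a vector $q\in\mathcal Q$ with $\widehat b_j(1)\le q_j+C\eta$ for all $j$. Using the bound also for $f,1-f\in\mathcal F_{3s}$ gives
$$-C\eta\le\widehat b_j(f)=\widehat b_j(1)-\widehat b_j(1-f)\le q_j+C\eta.$$
Denote the two vectors by $q$ and $q'$. By (6), $|P_n(fu_j)|\le q_j+q_j'+C\eta$. Lemma 3 with $\alpha=0$ and $t=1$ yields $\|\Delta_j\|_2\le C(\eta+q_j+q_j')$. Since $\sum_j(q_j+q_j')=2$,
$$[\Delta]_m\le C(\eta+1/m). \tag{7}$$

*Step 2: The worst rows.* Let $M$ be a set of $m\le L$ sites, and let $\sigma\in\{-1,0,1\}^d$ have support $M$. The slope $\Delta\sigma$ of $\sigma^\top u$ has at most $3sm$ nonzero entries. Two probability vectors differ by at most $2$ in $\ell_1$-norm, so (6) and the bounds on $\mathcal O$ give
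$$|P_n(f\sigma^\top u)|\le2P_nf+Cm^{3/2}\eta\qquad\text{for all }f\in\mathcal F_{3sm}.$$
Since $L$ exceeds a large constant, we can take $t=c\sqrt L$ such that
$$\beta_t\ge e^{-L/4}=\eta^{1/2}\ge C_1\sqrt{3m}\,\eta.$$
Lemma 3 then gives $\|\Delta\sigma\|_2\le(2+CL^{3/2}e^{-L/4})/t\le C/\sqrt L$. Averaging the square over all sign patterns yields
$$\sum_{j\in M}\|\Delta_j\|_2^2\le C/L. \tag{8}$$

*Step 3: Conclusion.* For $m\le L$, Inequality (8) gives $[\Delta]_m\le C/\sqrt{mL}$. For $m>L$, we use (7). This proves the first claim. For the second claim, we apply (8) to the $\min\{\lfloor L\rfloor,d\}$ largest rows and sum the square of (7) over $m>L$. ∎

### B.6 Proof of Theorem 3

We use expanders. There is a numerical constant $\lambda_0>0$ such that on any number of vertices, some connected multigraph of maximal degree at most four has all nonzero Laplacian eigenvalues in $[\lambda_0,8]$ (Friedman, 2008). Let $\Theta^0$ be $K/16$ times such a Laplacian. Its nonzero eigenvalues lie in $[\lambda,K/2]$, where $\lambda=\lambda_0K/16$.

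It suffices to prove the two terms of the row bound separately. The Frobenius bound then follows from $\|A\|_F^2\ge m[A]_m^2$ with $m=\lfloor d/8\rfloor$ and $m=1$.

*Step 1: The parametric term.* This is the usual Gaussian rate (compare Cai et al., 2016). Let $r$ be the geometric mean and $\mu=-\mathbf 1/d$. Then, $\bar Y$ is standard exponential and independent of the profile, whose law is $\mathcal N(0,\Theta^+)$.

Let $s'=s-4$ and $\ell=\lfloor d/(2s')\rfloor$. Take $s'$ left and $s'$ right blocks of $\ell$ sites each, and join every left block to every right block by a perfect matching. This yields $(\ell!)^{s'^2}\ge(\ell/e)^J$ graphs with $J=s'^2\ell$ edges each. At most $2^J\ell^{J/2}$ of them share at least $J/2$ edges with a given one. Since $\ell\ge\sqrt d/2-1$ is large, a greedy choice provides at least $\ell^{J/4}$ graphs that pairwise share fewer than $J/2$ edges.

Add $\delta=c\sqrt{\log d/n}$ times their Laplacians to $\Theta^0$. The resulting matrices lie in $\mathcal W_{s,K}$ because $2s\delta\le K/2$. For any two of them, at least a third of the $2s'\ell\ge3d/4$ rows in the blocks differ in at least $s'/4$ entries. Since $d/4\ge2m$, the events $\{[\widehat\Theta-\Theta]_m<\delta\sqrt{s'}/4\}$ are disjoint across the family.

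The Kullback–Leibler divergence between two sample laws is at most
$$\frac{n\|\Theta-\Theta'\|_F^2}{2\lambda^2}\le\frac{2nJ\delta^2}{\lambda^2}\le\frac14\log\ell^{J/4}.$$
By Fano's inequality, one of the disjoint events has probability at most $1/2$ under its own parameter.

*Step 2: Two similar profile laws.* We work in dimension $d'\in\{d-1,d\}$ and use only $m\le d/8$. Choose greedily $m$ disjoint pairs $(a_l,a_l')$ that are not edges of $\Theta^0$. Set
$$\Theta^1=\Theta^0+\delta\sum_{l=1}^m(e_{a_l}-e_{a_l'})(e_{a_l}-e_{a_l'})^\top,$$
where $T=C\sqrt{m+\log n}$ and $0<\delta\le\min\{K/8,\,1/(36\sqrt mT)\}$. We construct functions $h_0,h_1$ on $\mathbb H$ such that

(a) the maps $y\mapsto\bar y/3+h_i(y-\bar y\mathbf 1)$ are nondecreasing;

(b) the densities $\pi_i(z)\propto\exp(h_i(z)-z^\top\Theta^iz/2)$ are within $1/(10n)$ in total variation.

Let $\nu_l=(z_{a_l}^2+z_{a_l'}^2)^{1/2}$ and $\nu=(\sum_l\nu_l^2)^{1/2}$. On the convex set $\mathcal C=\{z\in\mathbb H:\nu\le T\}$, define
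$$h_0(z)=2\delta\sum_l(z_{a_l}+z_{a_l'})\nu_l,\qquad h_1(z)=h_0(z)+\frac\delta2\sum_l(z_{a_l}-z_{a_l'})^2.$$
In polar coordinates $(\nu_l,\vartheta)$ for the $l$th pair,
$$\partial_{a_l}h_0=\delta\nu_l(3+\cos2\vartheta+\sin2\vartheta),\qquad|\partial_{a_l}(h_1-h_0)|\le\sqrt2\,\delta\nu_l,$$
and symmetrically for $a_l'$. Since $3>2\sqrt2$, both partial derivatives of both functions lie in $[0,6\delta\nu_l]$. Thus, $\sum_j\partial_jh_i\le12\delta\sqrt mT\le1/3$ on $\mathcal C$.

The $j$th partial derivative of the map in (a) is $\partial_jh_i+(1/3-\sum_l\partial_lh_i)/d'$. On $\mathcal C$, these derivatives are nonnegative and sum to $1/3$. Therefore,
$$h_i(z)-h_i(z')\le\tfrac13\max_j(z_j-z_j')\qquad\text{for }z,z'\in\mathcal C. \tag{9}$$
We extend $h_i$ to $\mathbb H$ by McShane's formula
$$h_i(z)=\inf_{z'\in\mathcal C}\bigl\{h_i(z')+\tfrac13\max_j(z_j-z_j')\bigr\}.$$
By (9), this is an extension. It is bounded from below, and it satisfies (a) because the map in (a) is now an infimum of nondecreasing functions.

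For (b), fix $z$. Let $z'\in\mathcal C$ be obtained by setting the $2m$ paired coordinates to zero and adding a constant to the others. Since $4m\le d'$, we have $\|z-z'\|_\infty\le\nu$. As $h_i(z')=0$, it follows that $h_i\le\nu/3$ on $\mathbb H$ and, by (9), that $h_i\ge-T/3$ on $\mathcal C$.

Relative to $\mathcal N=\mathcal N(0,(\Theta^0)^+)$, the law $\pi_i$ has the unnormalized density $\exp(h_i(z)-z^\top(\Theta^i-\Theta^0)z/2)$. These two functions agree on $\mathcal C$, are at least $e^{-T/3}$ there, and are at most $e^{\nu/3}$ everywhere. Moreover, $\int e^{\lambda\nu^2/4}\,d\mathcal N\le2^m$. If the constant in $T$ is large, then $\mathcal N(\mathcal C)\ge1/2$ and
$$\pi_i(\mathbb H\setminus\mathcal C)\le2^{m+1}e^{2T/3-\lambda T^2/4}\le\frac1{10n}.$$
The two laws agree conditionally on $\mathcal C$, which proves (b).

*Step 3: Hiding the boundary.* The boundary of an exceedance region could reveal $h_i$, so we blur it with one remote site. Let $d'=d-1$, write $y=(y',y_d)$, and use the linear coordinates
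$$z=y'-\bar y'\mathbf 1,\qquad u=(\bar y'+y_1+y_d)/3,\qquad w=(y_d-y_1)/\gamma.$$
Model $i\in\{0,1\}$ has $g=\exp(-u-z^\top\Theta^iz/2-w^2/2)$. Its precision matrix lies in $\mathcal W_{6,K}$ for large $\gamma$.

Let $U$ be uniform on $[0,1]$. Let $\psi$ be a one-periodic Lipschitz function such that $\psi(U)$ has a density proportional to $e^{-x}$ on $[0,A]$; the quantile function composed with a triangle wave is an example. For $0<\omega\le\omega_0=1/(3\operatorname{Lip}\psi)$, set
$$\log r(e^y)=u+h_i(z)+\psi\bigl(\omega(y_d-y_1)\bigr).$$
This $r$ is one-homogeneous, and it is nondecreasing by (a) and the bound on $\omega$. With the standard normal density $\varphi$, the $r$-Pareto density of $(z,w,u)$ is
$$\frac{\pi_i(z)\,\varphi(w)\,e^{-u-h_i(z)}\,1\{u+h_i(z)+\psi(\omega\gamma w)>0\}}{\int e^{\psi(\omega\gamma x)}\varphi(x)\,dx}.$$

Draw $\omega$ uniformly from $(0,\omega_0]$, consider the resulting mixture density of the $n$ observations, and let $\gamma\to\infty$. The denominator is at least one and tends to $\mathbb Ee^{\psi(U)}$ for each $\omega$. For rationally independent $w_1,\dots,w_n$, the vector $(\omega\gamma w_l)_{l\le n}$ modulo one converges in law to the uniform distribution, since its nontrivial Fourier coefficients tend to zero. As $\psi(U)$ has no atoms, the mixture density converges almost everywhere to
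$$\prod_{l=1}^n\pi_i(z_l)\,\varphi(w_l)\,\zeta\bigl(u_l+h_i(z_l)\bigr),\qquad\zeta(x)=\frac{e^{-x}\,\mathbb P\{\psi(U)>-x\}}{\mathbb Ee^{\psi(U)}}.$$
Here, $\zeta$ is the density of a standard exponential variable minus an independent uniform variable on $[0,A]$. By Scheffé's lemma, the convergence holds in total variation.

Shifting $\zeta$ by $x$ changes it by at most $|x|/A$ in total variation. The two limits are therefore within
$$\frac1{10}+\frac nA\int|h_0-h_1|\,\pi_0$$
of each other, and the integral is finite. Choosing first $A$ and then $\gamma$ large brings the two mixtures within $1/3$ of each other.

The two precision matrices differ in $2m$ rows, each time by $\sqrt2\,\delta$ in norm. The two events $\{[\widehat\Theta-\Theta]_m<\delta/\sqrt2\}$ are thus disjoint, and one of them fails with probability at least $1/3$ for some $\omega$. Taking $\delta=c/\sqrt{m(m+\log n)}$ completes the proof. ∎

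### B.7 Proof of Corollary 1

*Part 1.* A wrong neighborhood forces a row error of at least $\kappa/2$. If $N\ge1$, Theorem 2 gives $\kappa/2\le C\eta+C/\sqrt{N(N+L)}$, and $C\eta\le\kappa/4$ by assumption.

*Part 2.* Use Step 2 of Section B.6 with $d'=d$ and $\delta=\kappa\le K/16$. Set $\mu=-\mathbf 1/d$ and
$$\rho_i(y)=1\{\bar y>0\}\exp\bigl(\bar y/3+h_i(y-\bar y\mathbf 1)\bigr).$$
In both models, $\bar Y$ is exponential with rate $2/3$ and independent of the profile, whose law is $\pi_i$. The sample laws are thus within $1/10$ in total variation, while $2m$ neighborhoods differ. The two events $\{N<m\}$ are disjoint, which proves the claim.

*Part 3.* Consider any of the at least $d(d-5)/2$ non-edges $\{a,a'\}$ of $\Theta^0$, and add it with weight $\kappa$. With $w=y_a-y_{a'}$ and $T=1/(4\kappa)$, set
$$\mu=-\frac{e_a+e_{a'}}4-\frac{\mathbf 1}{2d},\qquad\rho(y)=1\{\bar y>0\}\exp\Bigl(\frac{y_a+y_{a'}}4+\frac\kappa2w^2-\frac\kappa2(|w|-T)_+^2\Bigr).$$
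The rule is monotone because the terms in $w$ together have slope at most $\kappa T=1/4$ in modulus.

Let $Q$ be the law with density proportional to $1\{\bar y>0\}\exp(-\bar y/2-y^\top\Theta^0y/2)$. Relative to $Q$, the model has a density proportional to $\exp(-\kappa(|w|-T)_+^2/2)$. This density is at most $1/(1-\epsilon)$, where
$$\epsilon=Q\{|w|>T\}\le e^{-\lambda/(64\kappa^2)}\le\tfrac12.$$
The likelihood ratio of the sample is therefore at most $e^{2n\epsilon}\le d$. The events of exact recovery are disjoint across the models, so their probabilities sum to at most $d$. One of them is thus at most $2/(d-5)\le1/2$. ∎

### B.8 Proof of Theorem 4

*Step 1: The row estimator.* We first show that for any selection rule, on the event of Lemma 2, the row estimator $\widehat\theta$ satisfies
$$\|\widehat\theta-\Theta_j\|_2\le C\bigl(\eta+\min\{p_j,1-p_j\}\bigr). \tag{10}$$
By (1), its objective function at $(\Theta_j,\mu_j)$ is at most $p_j+C\eta$. By Theorem 1, $b_j(f)-Pf=-\sum_{l\ne j}b_l(f)$, so the objective function at $(\Theta_j,\mu_j+1)$ is at most $1-p_j+C\eta$. We now subtract the better of these two affine functions from the fitted one and apply Lemma 3 with $\alpha=0$ and $t=1$. This gives (10).

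*Step 2: Shares of a norm.* Let $\tau^*=-\log\|e_j\|$. We show that
$$p_j\le\mathbb P\{Y_j>\tau^*\}. \tag{11}$$
Write $X=e^Y$ and $V=\|e_j\|X_j/\|X\|$. The monotonicity of the norm gives $V\le1$, and it gives $\rho=1$ on $\{y_j>\tau^*\}$. By homogeneity, $\|X\|$ is standard Pareto and independent of the profile. Hence, $\mathbb P\{Y_j>\tau^*\}=\mathbb P\{V\|X\|>1\}=\mathbb EV$.

Since $R(y)=\|e^y\|$, Equation (2) and the triangle inequality give
$$\mathbb Ee^{t\xi_j}\le e^{Kt^2/2}\bigl(1+(e^t-1)\mathbb EV\bigr)\qquad\text{for }t\ge0.$$
Comparing the right derivatives at $0$ proves (11).

*Step 3: Shares in the upper tail.* For fixed $\tau$, define
$$D(\tau)=\mathbb E\bigl[(\phi-\phi')(Y_j-\tau)\mid Y_j>\tau\bigr].$$
If $\tau\ge\tau^*$, the excess $Y_j-\tau$ is conditionally standard exponential, and so $D(\tau)=0$. For every $\tau$, the substitution $y\mapsto y+\mathbf 1$ shows that
$$\mathbb P\{Y_j>\tau+1\}\ge e^{-1}\,\mathbb P\{Y_j>\tau\}. \tag{12}$$

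The function $\rho(y)1\{y_j>\tau+1\}$ is again a selection rule. Denote its shares by $p'$, and let $f(y)=\phi(y_j-\tau)$. For $l\ne j$, Theorem 1 applies to $f(y)-1\{y_j>\tau+1\}\ge0$ and gives $p_l'\,\mathbb P\{Y_j>\tau+1\}\le b_l(f)$. Summing over $l\ne j$ and using Theorem 1 and (12), we get
$$1-p_j'\le\frac{\sum_{l=1}^db_l(f)}{\mathbb P\{Y_j>\tau+1\}}\le e\,D(\tau). \tag{13}$$

*Step 4: Conclusion.* Given $\tau_j$, the $k$ events above $\tau_j$ form an independent sample from the law of $Y$ given $Y_j>\tau_j$. Given also the number $k'$ of events above $\tau_j+1$, the latter form an independent sample for the rule of Step 3. Note that $k\ge\eta^{-4/3}s\log d$ is a large multiple of $s\log d$. Outside an event of probability $6d^{-5}$, we therefore have:

- $|\widehat D_j-D(\tau_j)|\le4\sqrt{\log d/k}$, by Hoeffding's inequality and $-3/2\le\phi-\phi'\le1$;
- $k'\ge k/4$, by Hoeffding's inequality and (12);
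- if $\mathbb P\{Y_j>\tau^*\}\ge2k/n$, then more than $k$ events have $Y_{ij}>\tau^*$, by Chernoff's bound;
- the conclusion of Lemma 2 for the full sample and for the $k'$ events.

If $\widehat D_j\le4\sqrt{\log d/k}$, then $D(\tau_j)\le8\sqrt{\log d/k}$. Inequality (13) and Inequality (10) for the $k'$ events bound the error by $C\sqrt{s\log d/k}\le C\eta^{2/3}$.

Otherwise, $D(\tau_j)>0$, and so $\tau_j<\tau^*$. Then, at most $k$ events exceed $\tau^*$, and (11) gives $p_j\le2k/n$. Inequality (10) for the full sample bounds the error by $C(\eta+k/n)\le C\eta^{2/3}$.

A union bound over $j$ completes the proof, since $6d^{-4}\le1/d$. ∎

### B.9 Proof of Theorem 5

The largest eigenvalue of $\Theta$ is at most $B$, so we can take $K=B$. Let $U$ be the profile of $Y$ minus its mean, and let $\Lambda(v)=\log\mathbb Ee^{v^\top U}$ for $v\in\mathbb H$.

*Step 1: Bias.* Tilting the law of $Y$ by $e^{v^\top y}$ replaces $\mu$ by $\mu+v$ and leaves $\Theta$ and $\rho$ unchanged. Let $p(v)\in\mathcal Q$ be the shares of the tilted law. By their definition,
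$$\Theta\nabla\Lambda(v)=v+p(v)-p(0). \tag{14}$$
By (3) with $t=1$, every unit contrast has variance at least $c$ under every tilted law. That is, $\nabla^2\Lambda\succeq cI$ on $\mathbb H$.

The function $F_j(\theta)=\Lambda(t\theta)-t^2\theta_j$ thus has a unique minimizer $\theta^{(j)}$ on $\mathbb H$, characterized by $\nabla\Lambda(t\theta^{(j)})=t(e_j-\mathbf 1/d)$. Equation (14) gives $t\Theta_j=t\theta^{(j)}+p(t\theta^{(j)})-p(0)$, so that
$$\|\theta^{(j)}-\Theta_j\|_1\le2/t. \tag{15}$$
In particular, $\theta^{(j)}$ is feasible. Since $\Lambda\ge0$, we have $F_j(\theta^{(j)})\ge-(B+2)t^2$, and strong convexity yields
$$e^{F_j(\theta)}-e^{F_j(\theta^{(j)})}\ge e^{-Ct^2}\|\theta-\theta^{(j)}\|_2^2. \tag{16}$$

*Step 2: Moments.* For $v,v'\in\mathbb H$, it holds that $|v^\top\Theta^+v'|=|v^\top\Gamma v'|/2\le G\|v\|_1\|v'\|_1/2$. Integrating (14) along the segment from $0$ to $v$ therefore gives
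$$\Lambda(v)\le G\bigl(\|v\|_1^2/4+\|v\|_1\bigr). \tag{17}$$
The coordinates of $U$ are thus centered and sub-Gaussian with constant $C$. With $\epsilon=\sqrt{\log d/n}$, it follows that $\mathbb E\|P_nU\|_\infty\le C\epsilon$. The same bound holds with random signs inserted into the sample mean.

*Step 3: Fluctuations.* We compare the objective function with $e^{F_j(\theta)}$, uniformly over $j$ and feasible $\theta$. The function $\chi$ is $\epsilon^{-1/2}$-Lipschitz, and $0\le e^x-\chi(x)\le\epsilon^{1/2}e^{2x}$. There are three errors.

- Centering by the sample mean instead of the true mean costs at most $\epsilon^{-1/2}t(B+2)\|P_nU\|_\infty$.
- Replacing $P_n$ by $P$ costs at most $\sup|(P_n-P)\chi(v^\top U+a)|$, taken over $\|v\|_1\le t(B+2)$ and $|a|\le t^2(B+2)$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), its mean is at most $4\epsilon^{-1/2}$ times the Rademacher complexity of these affine functions. By Step 2, this is at most $Ct^2\epsilon^{1/2}$.
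- Replacing $\chi$ by the exponential function costs at most $e^{Ct^2}\epsilon^{1/2}$, by (17).

The expected uniform error is thus at most $e^{Ct^2}\epsilon^{1/2}$. The minimality of $\check\Theta_j$ and (16) give
$$\mathbb E\max_j\|\check\Theta_j-\theta^{(j)}\|_2^2\le e^{Ct^2}\epsilon^{1/2}.$$
Together with (15) and Jensen's inequality, this proves the first claim. The second claim follows by choosing $c$ such that $e^{Ct^2}\le(n/\log d)^{1/16}$. ∎
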